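# Parallel Fractal Trees Need Cliques of Size $2^{\Theta(k)}$ to Approximate $k$-order Decomposable Models in the Worst Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

The parallel fractal tree algorithm of Pérez, Inza and Lozano learns a decomposable model by repeatedly placing a spanning tree in the mantle of every separator. The structures that it can attain are the truncated regular vines, and some decomposable graphs are not among them. We determine the worst-case cost of this restriction. Let $\rho(k,m)$ be the fraction of the log-likelihood gain of the best decomposable model with cliques of size $k$ that the best attainable structure with cliques of size $m$ is guaranteed to retain. Gains are measured from the independence model.

We prove that $\rho(k,m)=(\ln m/k)^{\Theta(k)}$ for $k\le m\le e^{c_0k}$, where $c_0>0$ is a constant, and that $\rho(k,m)\ge 1-4^k/m$. Thus cliques of size $2^{\Theta(k)}$ are necessary and sufficient to guarantee any fixed fraction in $(0,1)$. The exponential lower bound holds for every rule for choosing the spanning trees, and already for Gaussian and ferromagnetic Ising models. It survives any number of prune-and-graft moves and any fixed number of unrestricted growing steps. The examples have weak interactions and very many variables.

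*Keywords:* Decomposable models, fractal trees, truncated vines, bounded clique size, lower bounds.

## 1. Introduction

Decomposable models approximate a probability distribution by means of its marginals on the cliques of a graph. The clique size controls both the number of parameters and the cost of inference. For cliques of size two, the best model is found by the algorithm of Chow and Liu (1968). For larger cliques the problem is NP-hard (Srebro, 2003), and practical methods often search a restricted family of graphs.

Pérez et al. (2016) proposed to raise the clique size one unit at a time. Their **parallel fractal tree** (**PFT**) algorithm treats the separators independently at each step. They observed that PFT cannot reach certain graphs, and called this the **unattainable structure caveat**. Nevertheless, PFT was competitive in their experiments, even on data generated from unattainable graphs.

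One may therefore hope to repair the caveat cheaply, by choosing better spanning trees or by running a few more steps. We show that, in the worst case, the number of additional steps must be exponential in $k$, however the trees are chosen.

### 1.1. Related work

A sequence of parallel growing steps is a truncated regular vine (Bedford and Cooke, 2002; Brechmann et al., 2012), in the junction tree formulation of Kovács and Szántai (2016). These structures are closely tied to totally balanced hypergraphs and strongly chordal graphs (Lehel, 1985; Zhu and Kurowicka, 2022; Tran et al., 2023).

Earlier comparisons with general decomposable graphs concern exact representation. Müller and Czado (2018) give conditions for representing a Bayesian network by a truncated vine, and examples where the natural truncation level fails. Bodlaender et al. (2017) characterize the subgraphs of strongly chordal graphs with cliques of size three. Kovács and Szántai (2016) propose to convert a model of order $k$ into a truncated vine by passing to order $k+1$. For the structures of Definition 1, our results exclude a general conversion at any subexponential order, even an approximate one.

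The closest quantitative results concern structures of bounded depth. Karger and Srebro (2001) prove by random coloring that a windmill farm of the same order captures a fraction $1/k!$ of the weight of a decomposable graph of order $k$. Liang and Srebro (2005) record the general upper bound $1/k$ and search for worse instances by computer. Dvořák and Sereni (2020) bound the treedepth that remains after random vertex deletions in a graph of bounded treewidth. Obstructions based on depth do not apply to vines, which include all trees and arbitrarily long chains. We know of no earlier result that forces a vine to have superpolynomial order in $k$ merely to retain a constant fraction of the gain.

Two of our tools have known ancestors. Weak parity interactions were used by Srebro (2003) to turn weights into likelihoods. Lemma 9 is a multiscale argument in the spirit of Drucker (2013) and Feige et al. (2017). Multiscale instances were used against orderings with few values by Guruswami et al. (2008).

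### 1.2. Contributions

The main result is Theorem 4. It gives models of order $k$ that cannot be approximated at subexponential order by any decomposable graph of bounded **breadth**, an invariant that PFT keeps at most two. Theorem 5 shows that the result is tight up to constants in the exponents. Theorem 7 adds explicit bounds for equal orders. For example, at $k=3$ the guaranteed fraction is exactly $1/2$.

Section 2 defines the problem and Section 3 introduces breadth. Section 4 presents the hard distributions, and Section 5 the matching structures. Section 6 treats equal orders, and Section 7 concludes. The proofs are in Appendix A.

## 2. Background

### 2.1. Decomposable graphs

A **clique** is a maximal complete set, and a **separator** is a minimal separator. The vertices of a decomposable (chordal) graph can be numbered $1,\dots,n$ so that the set $\mathrm{pa}(v)$ of smaller neighbors of $v$, its **parents**, is complete. We write $F_v=\mathrm{pa}(v)\cup\{v\}$.

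A **maximal $k$-order decomposable graph** (**M$k$DG**) is obtained from a complete graph on $k$ vertices by repeatedly joining a new vertex to $k-1$ vertices of a clique. Every decomposable graph with at least $k$ vertices and cliques of size at most $k$ is a spanning subgraph of an M$k$DG.

A **junction tree** is a tree on the cliques in which the cliques containing any given vertex form a subtree. The separators are the intersections of adjacent cliques. In an M$i$DG they have size $i-1$.

A **growing step** adds edges to an M$i$DG to produce an M$(i+1)$DG. Each new clique has the form $S\cup\{u,v\}$, where $S$ is an old separator (Pérez et al., 2016, Proposition 11, Theorem 13 and Corollary 17). The step is **parallel** if, for each old separator $S$, it adds a spanning tree on the **mantle** of $S$, that is, on the common neighbors of $S$ in the old graph.

The vertices of this mantle correspond to the cliques containing $S$. A junction tree is the edge-disjoint union of its subtrees on these sets of cliques, and replacing one subtree by another tree on the same cliques gives another junction tree. Hence a parallel step amounts to choosing a junction tree and taking the unions of adjacent cliques as the new cliques.

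**Definition 1.** *An M$m$DG is **attainable** if it arises from the empty graph by $m-1$ parallel steps, with arbitrary choices of the spanning trees.*

A **prune-and-graft move** takes a vertex $u$ that belongs to a single clique $S\cup\{u\}$ and moves it to another separator $S^*$. The clique $S\cup\{u\}$ is replaced by $S^*\cup\{u\}$.

### 2.2. The gain of a decomposable model

Given a distribution $p$, the **gain** of a decomposable graph $G$ is
$$g(G)=\sum_v I(X_v;X_{\mathrm{pa}(v)}).$$
If $p$ is the empirical distribution of a data set, $g(G)$ is the maximum log-likelihood per sample among distributions that factorize over the complete sets of $G$, minus the same quantity for the empty graph (see Lauritzen, 1996; Srebro, 2003).

**Problem 1.** *For $m\ge k\ge3$, determine*
$$\rho(k,m)=\inf\ \frac{\max\{g(H): H\text{ is an attainable M}m\text{DG}\}}{\max\{g(G):G\text{ is an M}k\text{DG}\}},$$
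*where the infimum runs over all discrete data sets with at least $m$ variables and a positive denominator.*

## 3. The breadth of a decomposable graph

Apart from decomposability and clique size, the lower bounds use only one property of attainable graphs.

**Definition 2.** *The **breadth** of a decomposable graph is the largest $t$ for which there are vertices $x_1,\dots,x_t$ and cliques $C_1,\dots,C_t$ such that $x_i\in C_j$ if and only if $i\ne j$.*

The name comes from lattice theory. Set systems of breadth at most two are the weak hierarchies of Bandelt and Dress (1989). The empty graph has breadth at most two.

**Proposition 3.** *Let $b\ge2$, and consider an M$i$DG of breadth at most $b$. After a parallel step or a prune-and-graft move, the breadth is at most $b$. After an arbitrary growing step, it is at most $5b$.*

Thus PFT produces graphs of breadth at most two, with or without prune-and-graft. If $s$ of its steps are replaced by sequential fractal tree steps, or by any other growing steps, the breadth is at most $2\cdot5^s$.

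## 4. Hard distributions

**Theorem 4.** *For every integer $b\ge2$ there are constants $c,C>0$ with the following property. Let $m\ge k\ge3$ and $C\ln m\le k$. In each case below, there are an M$k$DG $G$ with at least $m$ vertices and a distribution that factorizes over $G$, with $g(G)>0$, such that the bound holds for every decomposable graph $H$ on the same vertices with breadth at most $b$ and cliques of size at most $m$.*

*i) For a ferromagnetic Ising model, and also for a Gaussian model,*
$$g(H)\le (C\ln m/k)^{c}\,g(G).$$

*ii) For a strictly positive distribution of binary variables,*
$$g(H)\le (C\ln m/k)^{ck}\,g(G).$$

*The binary distributions are empirical distributions of finite data sets.*

### 4.1. Graphs defined by programs

We describe $G$ by a **program**: a finite randomized routine that creates vertices and may later release them. A vertex is **held** from its creation until its release. The **history** is the list of outcomes of all random choices made so far.

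To create a vertex, the program draws a uniform **tag** from $\{1,\dots,M\}$. The new vertex is, by definition, the history ending with this tag. Tags do not affect the control flow, so the number of vertices created in one run is bounded independently of $M$.

The **output** is a list of vertices still held. The **width** is the largest number of its own vertices that the program holds at once. A program can be called as a subroutine after any history, and it then uses independent random choices.

The **graph of a program** contains every vertex that occurs in some run. Two vertices are adjacent if they are held together in some run. Order the vertices by the length of their histories. The parents of $v$ are the other vertices held when $v$ is created, and $v$ determines this set. Therefore the graph is decomposable, and its clique size is at most the width.

Lemma 8 provides a distribution for which $g(H)/g(G)$ is arbitrarily close to the probability that the output is complete in $H$. It remains to make this probability small using little width.

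### 4.2. Random tournaments

**Algorithm 1.** *(Random match)*

**Input:** *A program $\mathcal B$ and positive integers $R,L$.*

**Output:** *The outputs $Z_1,\dots,Z_R$ of $R$ calls of $\mathcal B$, in order of creation.*

**Pseudocode:**

1. A call of level $0$ is a call of $\mathcal B$.
2. A call of level $j\ge1$ makes $R$ successive calls of level $j-1$ and holds their outputs. These form a **match** of level $j$. The call returns a uniformly chosen **winner** among them and releases the others.
3. Run a call of level $L$. Whenever a match has been formed, toss a coin to decide whether to stop, output that match and release the other vertices created by this algorithm.

The biases of the coins are fixed so that the stopping match has a uniform level in $\{1,\dots,L\}$ and is uniform within its level. The coins ensure that a vertex carries no information about future choices. If $\mathcal B$ has width $w$ and outputs $N$ vertices, Algorithm 1 has width at most $w+RNL$.

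The construction nests Algorithm 1 $b$ times. Suppose that a complete set of $H$ contains a sizeable part of many blocks $Z_a$. Bounded breadth will force the closures of these parts, that is, the intersections of the cliques containing them, to increase strictly with $a$. However, closure sizes are at most $m$. When $L$ is large compared with $\ln m$, the tournament makes the sizes associated with different blocks behave almost like independent draws from one distribution. A long increasing sequence is then unlikely.

## 5. Matching attainable structures

**Theorem 5.** *Let $m\ge k\ge3$. Then*

*i) $\rho(k,m)\ge1-4^k/m$;*

*ii) $\rho(k,m)\ge\frac12\left(\frac{\ln m}{4k}\right)^k$ if $4k^2\le m\le e^k$;*

*iii) $\rho(k,m)\ge 1/(\lfloor k/2\rfloor!\,\lceil k/2\rceil!)$.*

The proof converts a given M$k$DG into a random attainable graph. It shows that good structures exist, but not that the greedy choices of PFT find them.

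**Corollary 6.** *There is a constant $c_0>0$ such that, as $k\to\infty$,*
$$\rho(k,m)=(\ln m/k)^{\Theta(k)}\qquad\text{uniformly for }k\le m\le e^{c_0k}.$$
*For each fixed $\alpha\in(0,1)$, the least $m$ with $\rho(k,m)\ge\alpha$ is $2^{\Theta(k)}$. This last statement also holds if Problem 1 is restricted to ferromagnetic Ising distributions.*

## 6. Equal orders

The constants in Theorem 4 are far too weak to be informative for small $k$. For $m=k$, a simpler program gives explicit bounds.

**Theorem 7.** *Let $k=t_1+\dots+t_s\ge3$ with positive integers $t_j$, and put $f_j=t_j+\dots+t_s$. Then*
$$\rho(k,k)\le\prod_{j=1}^s\binom{f_j-1}{t_j-1}^{-1}.$$
*Together with Theorem 5, this gives $\rho(k,k)=k^{-(1+o(1))k}$.*

Table 1 covers the orders used in the experiments of Pérez et al. (2016).

| $k$ | Lower bound | Upper bound | $(t_1,\dots,t_s)$ |
|---|---|---|---|
| 3 | 1/2 | 1/2 | (2, 1) |
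| 4 | 1/4 | 1/3 | (2, 2) |
| 5 | 1/12 | 1/8 | (2, 2, 1) |

Table 1: Bounds on $\rho(k,k)$.

## 7. Conclusions

The unattainable structure caveat has an exponential cost in clique size. Order $2^{\Theta(k)}$ is necessary and sufficient for an attainable structure to retain a fixed fraction of the gain of every model of order $k$. The lower bound needs no complexity assumption, since it concerns the structures themselves. It therefore applies to every method that learns a truncated vine on the observed variables.

These are worst-case statements about ratios of gains. The examples use weak interactions, and we place no bound on the number of variables or samples, so they do not conflict with the good experimental behavior of PFT. They also do not cover the sequential fractal tree algorithm when all its steps are sequential. The best constant in the exponent remains open.

## Appendix A: Theoretical results

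We prove, in this order, i) the bounds on breadth, ii) the passage from programs to distributions, iii) the tournament lemma, iv) Theorem 4, v) Theorem 5 and Corollary 6, and vi) Theorem 7. Logarithms are natural, and $\mathrm{Ent}$ denotes entropy.

### A.1. Breadth

*Proof of Proposition 3.* In Definition 2 we may allow each $C_j$ to be either a clique or a separator. Indeed, a separator that omits $x_j$ is the intersection of two cliques, one of which omits $x_j$. Now let $x_1,\dots,x_t$ and $C_1,\dots,C_t$ satisfy Definition 2 in the new graph, with $t\ge3$.

*Parallel step.* Let $J$ be the junction tree used. The clique $C_j$ is the union of the endpoints of an edge $e_j$ of $J$. Let $J_j$ be the subtree of old cliques containing $x_j$. It avoids both endpoints of $e_j$, and contains an endpoint of $e_l$ for every $l\ne j$. Thus all these edges $e_l$ lie on the same side of $e_j$. Let $D_j$ be the endpoint of $e_j$ on that side.

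We have $x_j\notin D_j$. For $l\neq j$, choose $l'\notin\{j,l\}$. The subtree $J_l$ meets both $e_j$ and $e_{l'}$, so it contains $D_j$, that is, $x_l\in D_j$. The old cliques $D_1,\dots,D_t$ show that $t\le b$.

*Prune-and-graft.* Every $x_j$ lies in at least two cliques, so none is the moved vertex $u$. If $S^*\cup\{u\}$ is among the $C_j$, replace it by $S^*$. All the sets are now old cliques or separators, so $t\le b$.

*Arbitrary step.* Write $C_j=S_j\cup\{u_j,v_j\}$, where $S_j$ is an old separator. Join two indices $l,j$ if $x_l\in\{u_j,v_j\}$. Any $t'$ indices span at most $2t'$ edges, so this graph is 4-degenerate and has an independent set of size at least $t/5$. Within that set, $x_l\in S_j$ if and only if $l\ne j$. Hence $t/5\le b$. □

### A.2. From programs to distributions

**Lemma 8.** *Consider a program of width at most $k$, with $M\ge k$, whose output $K$ always has at least two vertices. Let $G$ be an M$k$DG having the graph of the program as a spanning subgraph. For every $\varepsilon>0$ there is a strictly positive binary distribution with rational probabilities that factorizes over $G$, such that $g(G)>0$ and*
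$$\left|\frac{g(H)}{g(G)}-\Pr[K\text{ is complete in }H]\right|\le\varepsilon$$
*for every decomposable $H$ on the same vertices. If always $|K|=2$, it is a ferromagnetic Ising model, and a Gaussian model factorizing over $G$ also satisfies the inequality.*

*Proof.* For each possible output set $A$, choose a rational $a_A\ge0$ with $a_A^2$ close to $\Pr[K=A]$. For a small rational $\theta>0$ and $x\in\{-1,1\}^n$, put
$$p(x)\propto\prod_A(1+\theta a_A\chi_A(x)),\qquad \chi_A(x)=\prod_{v\in A}x_v.$$
Every $A$ is complete in $G$, so $p$ factorizes over $G$. Each factor is proportional to $\exp(\beta_A\chi_A)$ for some $\beta_A\ge0$, which gives the Ising claim.

Let $\theta\to0$ with everything else fixed. Relative to the uniform distribution, the marginal of $X_B$ has density $1+f$, where $f$ has mean zero and
$$f=\theta\sum_{A\subseteq B}a_A\chi_A+O(\theta^2).$$
The functions $\chi_A$ are orthonormal, and $(1+f)\ln(1+f)=f+f^2/2+O(|f|^3)$. Since no $A$ is a singleton,
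$$\tau(B):=\sum_{v\in B}\mathrm{Ent}(X_v)-\mathrm{Ent}(X_B)=\frac{\theta^2}2\sum_{A\subseteq B}a_A^2+O(\theta^3).\tag{1}$$

With parents taken in $H$, we have $g(H)=\sum_v[\tau(F_v)-\tau(\mathrm{pa}(v))]$. This sum counts each complete set of $H$ once, at its largest vertex. Therefore
$$g(H)=\frac{\theta^2}{2}\sum_{A\text{ complete in }H}a_A^2+O(\theta^3).$$
The same formula holds for $G$, where every $A$ is complete. There are finitely many graphs $H$, so the claim follows.

For the Gaussian case, let $W$ be the symmetric matrix with entries $a_{\{u,v\}}$ on the possible outputs and zero elsewhere. Take the covariance matrix $(I-\theta W)^{-1}$. The correlation matrix of $X_B$ is $I+E$, where $E=\theta W_{B,B}+O(\theta^2)$ has zero diagonal. Then
$$\tau(B)=-\tfrac12\ln\det(I+E)=\tfrac14\operatorname{tr}E^2+O(\theta^3),$$
which is again (1). □

### A.3. The tournament lemma

The output of Algorithm 1 can be generated as follows. Run the whole tournament, recording "continue" for every coin before the last match, and then select a match independently with the prescribed probabilities. We use this description from now on. The winners and the selected match are independent of the random choices inside the calls of $\mathcal B$.

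**Lemma 9.** *Let $\varphi$ assign one of $Q$ labels to each possible output of a call of $\mathcal B$. Let $\mathcal E$ be a set of $R$-tuples of labels such that $\mu^{\otimes R}(\mathcal E)\le q$ for every distribution $\mu$ on the labels. Then, after any initial history, Algorithm 1 satisfies*
$$\Pr[(\varphi(Z_1),\dots,\varphi(Z_R))\in\mathcal E]\le\frac{R\ln Q}{L}+2q.$$

*Proof.* For a call $\alpha$ in the tournament, let $\mu_\alpha$ be the conditional law of the label of its output, given the history at its start. Let $e_j$ be the average of $\mathbb E\,\mathrm{Ent}(\mu_\alpha)$ over the calls of level $j$. Then $0\le e_j\le\ln Q$.

Consider a call $\alpha$ of level $j\ge1$, with subcalls $\alpha_1,\dots,\alpha_R$. Condition on the history at its start, and let $\nu_\alpha$ be the joint law of the labels in its match. The winner is uniform, so $\mu_\alpha$ is the average of the $R$ marginals of $\nu_\alpha$. Consequently,
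$$\mathrm{KL}(\nu_\alpha\|\mu_\alpha^{\otimes R})=R\,\mathrm{Ent}(\mu_\alpha)-\mathrm{Ent}(\nu_\alpha)\le R\,\mathrm{Ent}(\mu_\alpha)-\sum_{t=1}^R\mathbb E\,\mathrm{Ent}(\mu_{\alpha_t}).$$
The inequality follows from the chain rule, because the history at the start of $\alpha_t$ determines the first $t-1$ labels.

The expected divergence, averaged over level $j$, is thus at most $R(e_j-e_{j-1})$. Averaging over $j$ gives at most $R\ln Q/L$.

Finally, apply the variational inequality $\mathbb E_\nu f\le \mathrm{KL}(\nu\|\nu')+\ln\mathbb E_{\nu'}e^f$ to the indicator of $\mathcal E$. It gives
$$\nu_\alpha(\mathcal E)\le\mathrm{KL}(\nu_\alpha\|\mu_\alpha^{\otimes R})+(e-1)q.$$
Averaging over histories and matches completes the proof. □

### A.4. The lower bound on the order

The induction is carried out for the following abstraction of a graph of bounded breadth.

**Definition 10.** *An **$(m,b)$-system** is a possibly empty family $\mathcal K$ of vertex sets, closed under taking subsets, together with a vertex set $\mathrm{cl}(A)$ for each $A\in\mathcal K$, such that for $A,B\in\mathcal K$:*

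*(S1) $A\subseteq\mathrm{cl}(A)$ and $|\mathrm{cl}(A)|\le m$;*

*(S2) if $A\subseteq\mathrm{cl}(B)$, then $\mathrm{cl}(A)\subseteq\mathrm{cl}(B)$;*

*(S3) some $A_0\subseteq A$ has $|A_0|\le b$ and $\mathrm{cl}(A_0)=\mathrm{cl}(A)$.*

A graph $H$ as in Theorem 4 defines an $(m,b)$-system. Take its complete sets, and let $\mathrm{cl}(A)$ be the intersection of the cliques containing $A$. Properties (S1) and (S2) are immediate. For (S3), take a minimal $A_0\subseteq A$ with the same closure. For each $x\in A_0$, some clique contains $A_0\setminus\{x\}$ but not $x$. Hence $|A_0|\le b$.

**Lemma 11.** *Given an $(m,b)$-system with $b\ge1$ and a vertex $o$, define*
$$\mathcal K_o=\{A: A\cup\{o\}\in\mathcal K,\ o\notin\mathrm{cl}(A)\},\qquad \mathrm{cl}_o(A)=\mathrm{cl}(A\cup\{o\}).$$
*This is an $(m,b-1)$-system.*

*Proof.* By (S1) and (S2), $\mathrm{cl}$ is monotone, so $\mathcal K_o$ is closed under taking subsets. Properties (S1) and (S2) are inherited. Let $A\in\mathcal K_o$, and apply (S3) to $A\cup\{o\}$ to obtain $A_0$. If $o\notin A_0$, then $o\in\mathrm{cl}(A_0)\subseteq\mathrm{cl}(A)$, a contradiction. Thus $A_0\setminus\{o\}$ has at most $b-1$ elements and verifies (S3) for $\mathrm{cl}_o$. □

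**Proposition 12.** *For every $b\ge0$ there is a constant $\gamma=\gamma(b)\ge0$ with the following property. For all integers $d\ge2$ and $L\ge1$, there is a program $\mathcal B_b$ of width at most $d^\gamma L$ that outputs a fixed number $N_b\le d^\gamma$ of vertices. After any history, and for any $(m,b)$-system $\mathcal K$ with $m\ge3$, the probability that the output contains a member of $\mathcal K$ with more than $bN_b/d$ elements is at most*
$$\varepsilon_b=d^\gamma\left(\frac{\ln m}{L}+2^{-d}\right)+O(1/M).$$
*The implicit constant depends only on $b,d,L,m$.*

*Proof.* The program $\mathcal B_0$ creates and outputs one vertex $z$. If $\{z\}$ belongs to an $(m,0)$-system, then $z\in\mathrm{cl}(\emptyset)$. This has probability at most $m/M$.

Let $b\ge1$ and $N=N_{b-1}$. Let $s\le(N+1)^b$ be the number of subsets of $\{1,\dots,N\}$ with at most $b$ elements, and put
$$R=16d^2s,\qquad \ell=R/d=16ds.$$
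The program $\mathcal B_b$ is Algorithm 1 applied to $\mathcal B_{b-1}$. Its output is $Z_1\cup\dots\cup Z_R$, so $N_b=RN$. We bound the probabilities of three bad events.

*Event 1.* For some $a<a'$ and some $o\in Z_a$, the block $Z_{a'}$ contains a member of $\mathcal K_o$ with more than $(b-1)N/d$ elements.

Condition on the winners and the selected match of the outer tournament. This determines which calls of $\mathcal B_{b-1}$ produce the blocks. Fix $a<a'$ and a position in $Z_a$, and condition also on the history at the start of the call producing $Z_{a'}$. Now $o$ is fixed, and the random choices of that call still have their original law. By Lemma 11, the induction hypothesis and a union bound, Event 1 has probability at most $R^2N\varepsilon_{b-1}$.

*Event 2.* For some $a<a'$ and some $A\in\mathcal K$ with $A\subseteq Z_a$, the block $Z_{a'}$ meets $\mathrm{cl}(A)$.

Under the same conditioning, these closures cover a fixed set of at most $m2^N$ vertices. Each vertex created by the later call is uniform among $M$ possibilities, given the preceding history. Event 2 therefore has probability $O(1/M)$.

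*Event 3.* Label a block $Z$ by the vector $\varphi(Z)\in\{0,\dots,m\}^s$ that lists $|\mathrm{cl}(A)|$ for the subsets $A\subseteq Z$ of size at most $b$. The entry is $0$ if $A\notin\mathcal K$. The event is that, for some $a_1<\dots<a_\ell$, one can select an entry from each $\varphi(Z_{a_j})$ so that the selected entries increase strictly.

Suppose first that the labels are independent with a common law. Fix $a_1<\dots<a_\ell$ and select a uniform entry from each label independently. The selected entries are independent and identically distributed, so they increase strictly with probability at most $1/\ell!$. Thus the expected number of increasing selections, over all choices of indices and entries, is at most
$$\binom R\ell\frac{s^\ell}{\ell!}\le\left(\frac{e^2Rs}{\ell^2}\right)^\ell=\left(\frac{e^2}{16}\right)^\ell\le2^{-d}.$$
By Lemma 9, the actual probability of Event 3 is at most $Rs\ln(m+1)/L+2\cdot2^{-d}$.

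Assume now that none of the three events occurs. Let $W\in\mathcal K$ be contained in the output, and put $W_a=W\cap Z_a$. Call $a$ *large* if $|W_a|>(b-1)N/d$.

Let $a<a'$ be large, and let $o\in W_a$. We have $W_{a'}\cup\{o\}\in\mathcal K$, while $W_{a'}\notin\mathcal K_o$ because Event 1 does not occur. Hence $o\in\mathrm{cl}(W_{a'})$. This holds for every $o\in W_a$, so (S2) gives
$$\mathrm{cl}(W_a)\subseteq\mathrm{cl}(W_{a'}).$$
The inclusion is strict, because $W_{a'}$ is nonempty and Event 2 does not occur.

By (S3), $|\mathrm{cl}(W_a)|$ is an entry of $\varphi(Z_a)$. Since Event 3 does not occur, there are fewer than $\ell$ large indices. Therefore
$$|W|\le R\,\frac{(b-1)N}{d}+\ell N=\frac{bN_b}{d}.$$

The width has increased by at most $RNL$, and the failure probability is at most
$$R^2N\varepsilon_{b-1}+\frac{2Rs\ln m}{L}+2\cdot2^{-d}+O(1/M).$$
The numbers $N,s,R$ are bounded by powers of $d$ whose exponents depend only on $b$. A sufficiently large $\gamma(b)$ completes the induction. □

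*Proof of Theorem 4.* Take $\gamma=\gamma(b)$ and set
$$d=\left\lfloor\left(\frac{k}{4\ln m}\right)^{1/(2\gamma+1)}\right\rfloor,\qquad L=\lceil d^{\gamma+1}\ln m\rceil.$$
If $C$ is large enough in terms of $b$, the assumption $C\ln m\le k$ ensures that $k\ge20$, $d\ge2$, $d^\gamma2^{-d}\le1/d$ and
$$\delta:=\frac{2b+3}{d}<\left(\frac{C\ln m}{k}\right)^{1/(2\gamma+1)}.\tag{2}$$
Choose $M\ge m$ so large that $\varepsilon_b\le3/d$.

Let $\mathcal P$ be the program that runs $\mathcal B_b$, outputs a uniform pair of distinct vertices from its output, and releases the rest. Its width is at most $2d^{2\gamma+1}\ln m\le k/2$.

A decomposable graph with $N$ vertices and largest clique size $\omega$ has at most $(\omega-1)N$ edges. Its edge density is therefore at most $2(\omega-1)/(N-1)\le2\omega/N$. Apply this to the subgraph of $H$ induced by the output of $\mathcal B_b$. By Proposition 12, after any history, the output of $\mathcal P$ is an edge of $H$ with probability at most $2b/d+3/d=\delta$.

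Next, run $\mathcal P$ successively $\lfloor k/4\rfloor$ times, hold all the output pairs, and output their union. This program has width at most $k$. By successive conditioning, its output is complete in $H$ with probability at most $\delta^{\lfloor k/4\rfloor}\le\delta^{k/5}$.

Apply Lemma 8 to these two programs, with $\varepsilon$ small enough to be absorbed by the strict inequality (2). This proves i) and ii), respectively, with $c=1/(10\gamma+5)$. □

### A.5. Constructing attainable structures

Let $G$ be an M$k$DG on $\{1,\dots,n\}$, numbered as in Section 2.1, with $n\ge m\ge k$. For each vertex $z$, fix a linear order $\pi_z$ on $\mathrm{pa}(z)$. For a nonempty complete set $A$ with largest vertex $z$, let $A'$ be the shortest prefix of $\pi_z$ that contains $A\setminus\{z\}$. Define
$$D(\emptyset)=\emptyset,\qquad D(A)=\{z\}\cup D(A').$$

**Lemma 13.** *There is an attainable M$m$DG $H$ such that*
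$$g(H)\ge\sum_{v:\,|D(F_v)|\le m}I(X_v;X_{\mathrm{pa}(v)}),$$
*where the parents and the sets $F_v$ are those of $G$.*

*Proof.* Induction on the largest vertex gives $A\subseteq D(A)$. It also shows that $D$ is monotone. Indeed, let $A\subseteq B$ and $z=\max B$. If $z\notin A$, then $A\subseteq B'$. If $z\in A$, then $A'\subseteq B'$. In both cases $D(A)\subseteq D(B)$ follows.

We now build a vine one variable at a time, in the standard way. Put $\mathcal V_0=\{\emptyset\}$. To obtain $\mathcal V_z$, choose a *full chain* $P_0\subset\dots\subset P_{z-1}$ in $\mathcal V_{z-1}$, meaning that $|P_i|=i$, and add all the sets $P_i\cup\{z\}$. The following two facts hold by induction on $z$.

First, every chain in $\mathcal V_z$ extends to a full chain. Since $\emptyset$ and $\{1,\dots,z\}$ are members, it suffices to connect nested members $A\subset B$ by one-element steps. If neither contains $z$, use induction. If both do, use the new sets. Otherwise $B=P_j\cup\{z\}$ and $A\subseteq P_j$, so use induction up to $P_j$ and then add $z$.

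Second, for $1\le i\le z$, the members of size $i$ are the cliques of an M$i$DG, which has a junction tree whose unions of adjacent cliques are exactly the members of size $i+1$. For $i<z$, attach the new member $P_{i-1}\cup\{z\}$ as a leaf to $P_i$. Their union is the new member of size $i+1$. For $i=z$ there is a single clique. It follows that the members of $\mathcal V_n$ of size $m$ are the cliques of an attainable graph $H$.

At step $z$, choose a full chain that contains $D(P)$ for every prefix $P$ of $\pi_z$. These sets are nested and, inductively, belong to $\mathcal V_{z-1}$. This choice puts $D(A)$ in $\mathcal V_z$ for every complete $A$ with largest vertex $z$.

If $|D(F_v)|\le m$, then $D(F_v)$ lies in a member of size $m$, so $F_v$ is complete in $H$. Consider the Bayesian network that uses the empirical conditional $p(x_v\mid x_{\mathrm{pa}(v)})$ for these vertices and $p(x_v)$ for all others. It factorizes over the complete sets of $H$, and its log-likelihood gain is the stated sum. □

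*Proof of Theorem 5.* Take an M$k$DG $G$ of maximum gain. By Lemma 13, it suffices to choose the orders $\pi_z$ at random so that, for every $F=F_v$, the probability of $|D(F)|\le m$ is at least the stated bound.

For i) and ii), color each vertex independently, red with probability $r$ and blue otherwise. Let $\pi_z$ list first the red parents and then the blue parents, each group in increasing order.

Let $T(u)$ consist of $u$ and all vertices reachable from it by successive steps to red parents. This set depends only on the colors of vertices smaller than $u$. We claim that
$$\mathbb E|T(u)|\le\Lambda:=(1-r)^{-(k-1)}.\tag{3}$$
If $u$ has a red parent, let $y$ be the largest one. The other red parents of $u$ are parents of $y$, so $T(u)=\{u\}\cup T(y)$. The event that a given $y$ is the largest red parent is independent of $T(y)$. Moreover, $u$ has no red parent with probability at least $1/\Lambda$. Induction gives $\mathbb E|T(u)|\le1+(1-1/\Lambda)\Lambda=\Lambda$.

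Write $A_0=F$, $z_i=\max A_i$ and $A_{i+1}=A_i'$, stopping at the empty set. Then $D(F)=\{z_0,z_1,\dots\}$, and $z_{i+1}$ is a parent of $z_i$.

*Part i).* Take $r=1/2$. Let $\mathcal E_y$ be the event that $y$ is blue and belongs to $D(F)$. We first show that $\mathcal E_y$ depends only on the colors of vertices $\ge y$.

If $A_i\setminus\{z_i\}$ has a largest blue vertex $y^*$, then $A_{i+1}$ consists of all parents of $z_i$ except the blue ones larger than $y^*$. If it has no blue vertex, then $A_{i+1}$ is entirely red. Thus, as long as $A_i\setminus\{z_i\}$ contains a blue vertex $\ge y$, the next set is determined by the colors of vertices $\ge y$. Once it contains none, no later set contains one. This proves the assertion.

If $\mathcal E_y$ occurs and all parents of $y$ are red, then $y$ is the smallest blue vertex of $D(F)$. This can happen for at most one $y$. By independence,
$$2^{-(k-1)}\sum_y\Pr[\mathcal E_y]\le1.$$
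Every vertex of $D(F)$ lies in $T(z_0)$ or in $T(y)$ for some blue $y\in D(F)$. Since $\mathcal E_y$ is independent of $T(y)$, (3) gives
$$\mathbb E|D(F)|\le2^{k-1}(1+2^{k-1})\le4^k.$$
Markov's inequality proves i).

*Part ii).* Take $r=\ln m/(4k)\le1/4$, so that $\Lambda\le e^{2rk}=\sqrt m$. The set $F$ is entirely red with probability at least $r^k$. Generate the coloring conditioned on this event by drawing an unconditioned coloring and then making $F$ red.

All the $z_i$ are then red. For a given $i$, let $z_j$ be the last vertex of $F$ among $z_0,\dots,z_i$. Then $z_i\in T(z_j)$ in the unconditioned coloring. By (3), the conditional expectation of $|D(F)|$ is at most $k\sqrt m\le m/2$. Hence $|D(F)|\le m$ with probability at least $r^k/2$.

*Part iii).* Color $G$ properly with $k$ colors. By a uniform random bijection, rename the colors $\lambda_1,\dots,\lambda_{\lceil k/2\rceil}$ and $\sigma_1,\dots,\sigma_{\lfloor k/2\rfloor}$. A vertex of color $\lambda_i$ orders its parents by color: first $\lambda_1,\dots,\lambda_{i-1}$, then $\sigma_1,\sigma_2,\dots$, and then the remaining colors. The rule for color $\sigma_i$ is symmetric.

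Let $K$ be a clique containing $F$, and read its colors in increasing order of the vertices. With probability $1/(\lfloor k/2\rfloor!\lceil k/2\rceil!)$, both the $\lambda$'s and the $\sigma$'s appear in increasing order of their indices. In that case, for each $z\in K$, the smaller vertices of $K$ form a prefix of $\pi_z$. Thus $D(F)\subseteq D(K)=K$. □

*Proof of Corollary 6.* Let $c,C$ be the constants of Theorem 4 for $b=2$. That theorem applies to attainable graphs by Proposition 3. Put $x=\ln m/k$ and $c_0=\min\{1/8,C^{-2}\}$. For $x\le c_0$, Theorem 4 ii) gives $\rho(k,m)\le x^{ck/2}$.

If $m\ge4k^2$, Theorem 5 ii) gives $\rho(k,m)\ge x^{2k}$. If $m<4k^2$ and $k$ is large, Theorem 5 iii) gives $\rho(k,m)\ge k^{-k}\ge x^{2k}$.

Finally, order $\lceil4^k/(1-\alpha)\rceil$ guarantees the fraction $\alpha$, by Theorem 5 i). By Theorem 4 i), no order with $\ln m<\alpha^{1/c}k/C$ guarantees it, even for ferromagnetic Ising distributions. □

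### A.6. Equal orders

*Proof of Theorem 7.* The program has $s$ phases. In phase $j$ it creates $f_j$ vertices. It keeps the last one, $z_j$, together with a uniform subset of $t_j-1$ of the others, and releases the rest. Let $K_j$ be the set of all vertices kept in the first $j$ phases. The width is $k$, and the output $K_s$ has $k$ vertices.

Let $H$ be an attainable M$k$DG, with the closure defined after Definition 10. Call a newly created vertex *fresh* if

- it lies in no closure of a complete set of earlier vertices of the run, and
- it is not adjacent in $H$ to two nonadjacent earlier vertices of the run.

In a decomposable graph, the common neighbors of two nonadjacent vertices form a complete set. Thus both conditions exclude a number of vertices that is bounded independently of $M$ and $H$. All vertices of the run are therefore fresh with probability $1-O(1/M)$.

Call a complete set *closed* if it equals its closure. Suppose that all vertices are fresh and that $K_s$ is complete in $H$. Then $K_s$ is a clique, so $\mathrm{cl}(K_j)\subseteq K_s$. Freshness implies that every $K_j$ is closed.

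Now condition on the history just before the subset of phase $j$ is chosen, and suppose that $z_j$ is fresh. We claim that at most one choice makes $K_j$ closed. Suppose that two choices give distinct closed sets $A$ and $B$. Take $y\in A\setminus B$ and $y'\in B\setminus A$. Both are adjacent to $z_j$, so by freshness they are adjacent to each other. Furthermore,
$$y\notin\mathrm{cl}(\{y',z_j\}),\qquad y'\notin\mathrm{cl}(\{y,z_j\}),\qquad z_j\notin\mathrm{cl}(\{y,y'\}).$$
This contradicts (S3) with $b=2$ for the complete set $\{y,y',z_j\}$.

By successive conditioning,
$$\Pr[K_s\text{ is complete in }H]\le\prod_j\binom{f_j-1}{t_j-1}^{-1}+O(1/M).$$
Apply Lemma 8, and let $\varepsilon\to0$ and $M\to\infty$. This proves the stated bound.

For the asymptotic claim, put $t=\lceil\ln k\rceil$ and use $s=\lceil k/t\rceil$ parts of size at most $t$. Then $k^s\le ke^k$, and the product telescopes:
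$$\prod_j\binom{f_j-1}{t_j-1}^{-1}=\frac{\prod_jf_j\,(t_j-1)!}{k!}\le\frac{k\,(et)^k}{k!}=k^{-(1+o(1))k}.$$
Theorem 5 iii) gives the matching lower bound. □
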